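\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{prob}{Problem}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\setC}{\mathcal{C}}
\newcommand{\setG}{\mathcal{G}}
\newcommand{\setD}{\mathcal{D}}
\newcommand{\setL}{\mathcal{L}}
\newcommand{\setS}{\mathcal{S}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\Topt}{T_{\star}}

\title{\LARGE \bf
Minimum-Time Safe Control Through $N$ Ellipsoids:\\ A $\sqrt N$ Approximation Threshold in Unbounded Dimension
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robot can be steered safely through a chain of $N$ obstacle-free ellipsoids by driving it to one waypoint after another. We determine how much travel time an efficient method can guarantee to save over this strategy. For fully actuated Lagrangian systems whose available acceleration lies between fixed bounds, a waypoint feedback law is within a factor $O(\sqrt N)$ of the minimum time. Our main result is that this order is optimal unless $\mathrm{P}=\mathrm{NP}$, when the dimension is part of the input: for a point mass with a Euclidean or box bound on its acceleration, a factor $c\sqrt N$ is NP-hard to achieve, for an absolute constant $c>0$. This holds even if the condition number $\chi$, which compares the size of the ellipsoids with the width and spacing of their overlaps, is polynomial in $N$. For the point mass in such chains, a factor $r$ between $2$ and a small multiple of $\sqrt N$ takes computation time $\exp(\tilde\Theta(N/r))$, where the lower bound assumes the Exponential Time Hypothesis. Round ellipsoids escape the obstruction: for a point mass with a Euclidean bound we give a polynomial-time $O(\chi^2)$-approximation, a factor independent of $N$ and of the dimension.
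\end{abstract}

\section{INTRODUCTION}

Navigation among obstacles is usually split into a geometric stage and a dynamic stage. The first finds a path and surrounds it with convex obstacle-free regions. The second moves the robot, with its inertia and its limited actuators, through these regions. The split rests on the expectation that the combinatorial difficulty belongs to the first stage, so that a fast and safe motion is easy to find once the regions are known. This paper determines to what extent that is true.

Our starting point is the controller of Barbosa, Lindemann, Dimarogonas and Tumova \cite{barbosa}. They enclose each edge of a path plan in an ellipsoid, keep the system inside with a Control Barrier Function (CBF), attract it to the next waypoint with a Control Lyapunov Function (CLF), and then switch. They offer this architecture as an alternative to kinodynamic planning and leave input bounds for future work. Related constructions now handle input constraints \cite{cortez,alyaseen} and give finite-time convergence along a sequence of regions \cite{castroviejo}. With bounded inputs there is a minimum travel time, and one can ask how far the architecture is from it and whether any tractable method comes closer.

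Optimization through a given sequence of convex sets has been studied extensively \cite{liu,tonneau,boxes,scs}. The problem is convex when the switching times are fixed, and these times are chosen heuristically or by local optimization. The biconvex method of Marcucci et al.\ \cite{scs} treats the minimum-time problem considered here. It always returns a feasible motion but, as its authors state, need not come within a given distance of the optimum; see \cite{werner} for a recent biconvex method that works with the obstacles directly. Global guarantees are available from the grid search of Donald, Xavier, Canny and Reif \cite{dxcr}, at a cost exponential in the dimension.

On the side of lower bounds, the classical NP-hardness results for optimal motion in three dimensions \cite{cannyreif,dxcr} concern exact optimization and rely on the choice among exponentially many routes. In a chain of ellipsoids the route is given, and the shortest path is a convex program. Closer to our construction is Megiddo's theorem that finding a line through a family of balls is NP-hard in unbounded dimension \cite{megiddo}. We are not aware of an earlier inapproximability result for travel time in a given chain of convex sets.

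We first observe that a waypoint feedback law loses a factor $O(\sqrt N)$ when the available acceleration lies between fixed bounds (Theorem~\ref{th:way}). We then prove the matching lower bound, for a point mass in unbounded dimension: it is NP-hard to distinguish chains that can be crossed in time $O(\sqrt N)$ from chains that need time $\Omega(N)$ (Theorem~\ref{th:hard}). Thus, unless $\mathrm{P}=\mathrm{NP}$, the architecture of \cite{barbosa} attains the best worst-case order in $N$ of all polynomial-time methods. Two further results for the point mass describe the ways around this barrier. With a Euclidean acceleration bound, the curvature of the ellipsoids yields a polynomial-time approximation whose factor depends only on the conditioning of the chain (Theorem~\ref{th:round}). For polynomially conditioned chains we find the computation time needed for a smaller factor, up to logarithms in the exponent and under the Exponential Time Hypothesis (Theorem~\ref{th:trade}).

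\section{Preliminaries}

The Euclidean norm is $|\cdot|$. The symbol $\|\cdot\|$ denotes either the Euclidean norm or the maximum norm, and results hold for both choices unless stated otherwise. Distances, diameters and the balls $\ball(x,r)$ refer to $\|\cdot\|$. An ellipsoid is a set $\setC_i=\{p\in\Real^n: h_i(p)\ge0\}$ with
\begin{equation*}
 h_i(p)=1-(p-o_i)^TA_i(p-o_i),\qquad A_i\succ0 .
\end{equation*}
Input data are rational, and running times are stated up to a factor polynomial in the input length. Constants in $O(\cdot)$ are absolute, and $\tilde\Theta$ hides powers of $\log N$. Proofs are collected in the appendix.

\subsection{Path Plans and Corridors}

\begin{defn}[Corridor]\label{def:cor}
A corridor consists of ellipsoids $\setC_1,\dots,\setC_N\subset\Real^n$, a path plan $c_0,\dots,c_N$, and numbers $\delta,D>0$. Its gates are $\setG_0=\{c_0\}$, $\setG_N=\{c_N\}$ and $\setG_i=\setC_i\cap\setC_{i+1}$ for $0<i<N$. For $i=1,\dots,N$ we require
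\begin{gather*}
 \ball(c_{i-1},\delta)\cup\ball(c_i,\delta)\subset\setC_i,\qquad \operatorname{diam}\setC_i\le D,\\
 \operatorname{dist}(\setG_{i-1},\setG_i)\ge\delta .
\end{gather*}
The condition number is $\chi=D/\delta\ge2$. The corridor is \emph{simple} if $\setC_i\cap\setC_j=\emptyset$ whenever $|i-j|\ge2$.
\end{defn}

These are quantitative forms of \cite[Assumption 1]{barbosa} and \cite[Assumption 1]{scs}. Since $D$ bounds single ellipsoids, a long corridor can have a small condition number.

\subsection{Convex Programs}

We use the ellipsoid method \cite{gls} as follows. Suppose the feasible set of one of our explicit convex programs lies in a known ball and contains a ball of known radius. Then a feasible point, optimal up to a prescribed additive error, is found in time polynomial in the size of the program and in the logarithms of the radii and of the error. If the inner ball does not exist, we stop after the same time and discard the run unless it has produced a feasible point.

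\subsection{Hardness of Satisfiability}

The Exponential Time Hypothesis (ETH) states that, for some $s>0$, 3-SAT with $\nu$ variables cannot be decided in time $O(2^{s\nu})$.

\begin{fact}\label{fact:pcp}
There are constants $\gamma\in(0,1)$ and $\kappa,C_0\ge1$ with the following property. Consider formulas with $m$ clauses of three literals each, in which every variable occurs in at most $\kappa$ clauses. It is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $\gamma m$ clauses \cite{almss,py}. Under ETH this cannot be done in time $2^{O(m/\log^{C_0}m)}$.
\end{fact}

The last statement is the standard combination of sparsification \cite{ipz}, the PCP theorem with quasilinear size \cite{dinur}, and the linear-size reduction to bounded occurrence \cite{py}.

\section{Problem Formulation}

Consider the fully actuated Lagrangian system
\begin{equation}\label{eq:sys}
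 \dot p=v,\quad \dot v=f(p,v)+g(p,v)u,\quad u\in\mathcal U,\quad \|v\|\le\bar v,
\end{equation}
with $f,g$ locally Lipschitz, $g$ invertible, and $\bar v\in(0,\infty]$.

\begin{assum}\label{as:act}
There are $0<\underline a\le\bar a$ such that
$\ball(0,\underline a)\subset f(p,v)+g(p,v)\mathcal U\subset\ball(0,\bar a)$
whenever $p\in\bigcup_i\setC_i$ and $\|v\|\le\bar v$.
\end{assum}

The \emph{point mass} is the special case $\ddot p=u$, $\|u\|\le1$, $\bar v=\infty$. A \emph{motion} is a solution of \eqref{eq:sys} on an interval $[0,T]$ that starts at rest at $c_0$, ends at rest at $c_N$, and stays in $\bigcup_i\setC_i$. It is a \emph{traversal} if there are switching times $0=t_0\le\dots\le t_N=T$ with $p(t)\in\setC_i$ on $[t_{i-1},t_i]$. Let $\Topt$ be the infimum of the durations of traversals. For the point mass it is attained, by the Arzel\`a--Ascoli theorem.

\begin{prob}\label{prob}
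Given a corridor, compute a traversal of duration at most $r\Topt$, with $r$ as small as possible.
\end{prob}

An algorithm that does so is an \emph{$r$-approximation}. We use two elementary properties of the point mass throughout. A segment of length $\ell$ can be covered from rest to rest in time $2\sqrt\ell$. A motion of duration $T$ has speed at most $\min(t,T-t)$ at time $t$, and hence length at most $T^2/4$.

\section{Solution}

The factor $\sqrt N$ is the cost of stopping. Covering $N$ units of distance takes time of order $\sqrt N$ without stops, and of order $N$ with a stop after each unit. We first show that a waypoint controller loses no more than this. We then build corridors in which avoiding almost all stops, without losing comparable time elsewhere, requires a nearly satisfying assignment of a formula.

\subsection{A Waypoint Feedback Law}

Let $L_\star$ be the minimum of $\sum_i\|x_i-x_{i-1}\|$ over $x_i\in\setG_i$. This convex program also initializes the method of \cite{scs}. Compute waypoints $x_i\in\setG_i$ whose edge lengths $\ell_i$ have sum $L\le\frac43L_\star$.

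In mode $i$, a timer $\theta$ runs down at unit rate from
$\theta_i=\max\{(6\ell_i/\underline a)^{1/2},\,3\ell_i/(2\bar v)\}$,
and the mode switches when $\theta=0$. We apply the classical minimum-energy terminal guidance law \cite{bryson},
\begin{equation}\label{eq:law}
 u=g(p,v)^{-1}\Big(\frac{6(x_i-p)}{\theta^2}-\frac{4v}{\theta}-f(p,v)\Big).
\end{equation}
For $y=p+\theta v/3$ this gives $\dot y=2(x_i-y)/\theta$ and $\dot p=3(y-p)/\theta$. Since $h_i$ is concave and $h_i(x_i)\ge0$,
\begin{equation*}
 \tfrac{d}{dt}h_i(y)\ge-\tfrac2\theta h_i(y),\qquad
 \tfrac{d}{dt}h_i(p)\ge\tfrac3\theta\big(h_i(y)-h_i(p)\big).
\end{equation*}
Thus $h_i(y)$ acts as a CBF for $\setC_i$ and $|y-x_i|^2$ as a CLF, with no relaxation. This is a finite-time variant of the architecture of \cite{barbosa}.

\begin{thm}\label{th:way}
Under Assumption~\ref{as:act}, the law \eqref{eq:law}, started at rest at $c_0$, respects the input and speed bounds and completes a traversal in time at most
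$\big(2+\sqrt{2N\bar a/\underline a}\,\big)\Topt$.
For the point mass there is a polynomial-time $(1+\varepsilon)\sqrt N$-approximation for every $\varepsilon>0$.
\end{thm}

\subsection{Deriving a Corridor from a Formula}

The main result is that the elementary bound above has the right order.

\begin{thm}\label{th:hard}
There are absolute constants $c_1,C>0$ with the following property. For the point mass in simple corridors with $\chi\le N^C$ and dimension $n\le\sqrt N$, it is NP-hard to distinguish the cases
\begin{enumerate}
\item[(a)] $\Topt\le2\sqrt N$;
\item[(b)] every motion has duration at least $c_1N$.
\end{enumerate}
Hence, unless $\mathrm P=\mathrm{NP}$, Problem~\ref{prob} has no polynomial-time $\frac{c_1}{3}\sqrt N$-approximation.
\end{thm}

Case (b) covers all motions in the union of the ellipsoids, so the hardness does not come from prescribing their order. Its source is a classical property of the hyperbolic paraboloid.

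\begin{exmp}\label{ex:par}
In $\Real^3$, consider the lines $s\mapsto(s,\xi,s\xi)$, one for each value of $\xi$. They cross a plane $s=\text{const}$ along a straight line, so a thin convex door in that plane admits all of them with $|\xi|\le1$. They cross the tilted plane $s=\mu\xi$ along the parabola $(\mu\xi,\xi,\mu\xi^2)$. A thin convex door in this plane, at third coordinate $\mu$, admits only those with $\xi\approx\pm1$.
\end{exmp}

A fast point mass moves almost on a line, so a few doors placed very close together can test a nonconvex condition on $\xi$. A point mass that fails the test has to slow down.

A \emph{test} is a triple $(\varphi,\alpha,\beta)$, where $\varphi(\xi)=\lambda^T\xi+\lambda_0$ is a nonconstant affine function on $\Real^d$ with integer coefficients, and $0\le\alpha\le\beta$ are integers. A vector $\xi$ \emph{passes} it if $\alpha\le|\varphi(\xi)|\le\beta$. Suppose $J$ tests are arranged in $B$ nonempty \emph{blocks}. Let $X\ge1$ and $Q$ be integers such that, for every test,
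\begin{equation}\label{eq:Q}
 Q\ge\max\{100\,dXB,\ J,\ \beta^2,\ \|\lambda\|_1+|\lambda_0|\}.
\end{equation}
We say that $\xi$ \emph{nearly passes} a test if $\alpha^2-1/Q\le\varphi(\xi)^2\le\beta^2+1/Q$. Write configurations in $\Real^{2d+1}$ as
\begin{equation}\label{eq:coord}
 p=\big(s,\ \tfrac BX\,\xi,\ \tfrac1X\,\omega\big),\qquad s\in\Real,\quad \xi,\omega\in\Real^d .
\end{equation}

\begin{lem}\label{lem:comp}
In time $Q^{O(1)}$ one can construct a simple corridor in $\Real^{2d+1}$ with $N=12J+1$, $\chi\le Q^{O(1)}$, $c_0=0$ and $c_N=(B+1,0,0)$, such that the following hold for the point mass.
\begin{enumerate}
\item[(a)] If some $\xi^\star$ with $\|\xi^\star\|\le X$ passes all tests, then $\Topt\le10\sqrt B$.
\item[(b)] For every motion of duration $T$ there are times $\tau_1<\dots<\tau_B$ such that, for all but at most $2T$ indices $j$, the vector $\xi(\tau_j)$ nearly passes every test of block $j$.
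\end{enumerate}
\end{lem}

We use one block for each clause of a formula. The point mass could still cheat by changing $\xi$ from block to block. The scale $B/X$ in \eqref{eq:coord} makes rewriting a constant fraction of the assignment about as slow as crossing the whole corridor. We therefore repeat the formula $M$ times. A satisfying assignment is written once, whereas a cheating motion must keep rewriting its assignment or keep slowing down.

\begin{lem}\label{lem:gap}
Given a formula as in Fact~\ref{fact:pcp} and an integer $1\le M\le m$, one can construct in polynomial time a simple corridor with $N=48mM+1$, $n\le6m+1$ and $\chi\le N^{O(1)}$, with the following property for the point mass. If the formula is satisfiable, then $\Topt\le10\sqrt{mM}$. If every assignment violates at least $\gamma m$ clauses, then every motion has duration at least $\frac{\gamma}{50\kappa}M\sqrt{mM}$.
\end{lem}

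Theorem~\ref{th:hard} is the case $M=m$.

\subsection{Round Ellipsoids}

The hard corridors contain very flat ellipsoids. Some ill-conditioning is necessary, as the next result shows.

\begin{thm}\label{th:round}
For the point mass with a Euclidean acceleration bound, Problem~\ref{prob} has a polynomial-time $O(\chi^2)$-approximation. The implied constant is independent of $N$ and $n$.
\end{thm}

By Theorem~\ref{th:hard}, the factor cannot be lowered to $O(\chi^{1/(3C)})$ unless $\mathrm P=\mathrm{NP}$. A power of $\chi$ is therefore the correct form of the answer.

The algorithm splits the corridor into stretches on which an optimal motion is nearly straight. There, crossing a gate at a point $P$ means $P\approx a+\Delta b$, where $a$ is a point of the path, $b$ is its slope and $\Delta$ is an unknown offset. The product $\Delta b$ is the source of nonconvexity, and the curvature of the ellipsoids absorbs it.

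\begin{lem}\label{lem:cvx}
Let the norm be Euclidean, $\delta=1$, $0<k<N$, and $\psi_k=\frac12\min(h_k,h_{k+1})$. Then $\ball(P,\psi_k(P))\subset\setG_k$ for all $P\in\setG_k$. Moreover, for any unit vector $e$ and any $\hat b_k\in\Real^n$, the function
\begin{equation}\label{eq:Phi}
 \Phi_k(P,a,b)=|P-a-\Delta b|-\psi_k(P)+\tfrac{\chi^2}{8}|b-\hat b_k|^2,
\end{equation}
with $\Delta=e^T(P-c_k)$, is jointly convex in $(P,a,b)$.
\end{lem}

On a stretch of length $\ell$, the path plan predicts the slope $b$ with error $O(\sqrt{\chi/\ell})$. The last term of \eqref{eq:Phi} involves only the square of this error, which is small enough to be corrected at high speed.

\subsection{Trading Computation for Travel Time}

The other way around Theorem~\ref{th:hard} is to compute for longer.

\begin{thm}\label{th:trade}
Consider the point mass.
\begin{enumerate}
\item[(i)] For $2\le r\le\sqrt N$ there is an $r$-approximation with running time $(N\chi)^{O(N/r)}$.
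\item[(ii)] For $0<\varepsilon\le1$ there is a $(1+\varepsilon)$-approximation with running time $(nN\chi/\varepsilon)^{O(n)}$.
\end{enumerate}
Under ETH there are constants $c_2,c_3,C_1>0$ such that the following hold, already for simple corridors with $\chi\le N^{O(1)}$.
\begin{enumerate}
\item[(iii)] Let $r(N)\ge2$ be nondecreasing and computable in time polynomial in $N$, with $r(N)\le c_2\sqrt N$ for large $N$. In unbounded dimension, no $r(N)$-approximation runs in time $2^{O(N/(r(N)\log^{C_1}N))}$.
\item[(iv)] Let $0<\varepsilon<\frac12$. In every sufficiently large fixed odd dimension $n$, no $N^{1/2-\varepsilon}$-approximation runs in time $N^{c_3\varepsilon n}$.
\end{enumerate}
\end{thm}

Part (ii) adapts the grid search of \cite{dxcr} and is included for comparison with (iv).

\subsection{Discussion}

For polynomially conditioned corridors and under ETH, the cost of computation jumps at the threshold. The factor $(1+\varepsilon)\sqrt N$ takes polynomial time, whereas $c_2\sqrt N$ takes $\exp(\tilde\Theta(\sqrt N))$. By (iv), the running time of a kinodynamic planner must have an exponent linear in the dimension, even if it is handed the corridor and asked only for a factor $N^{0.49}$.

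The lower bounds are not specific to planners that output a trajectory. A sampled-data controller with polynomial computation per sample and an inverse-polynomial sampling period can be simulated on the point mass over the horizon $c_1N$ in polynomial time, so Theorem~\ref{th:hard} applies to it. By rescaling time, the gap also holds for systems satisfying Assumption~\ref{as:act} with $\bar v=\infty$, reduced by the factor $\sqrt{\bar a/\underline a}$.

These are worst-case statements. The constants are not optimized, the exponent $C$ is large, and we claim no hardness in dimension two or three.

\section{Case Studies}

We examine two families analytically, with the Euclidean norm.

The first is a row of unit balls centered at $\frac32i\,e$ for a unit vector $e$, with $c_i=(\frac32i+\frac34)e$. Here $\chi=8$ and $\Topt=\sqrt{6N}$. Suppose a controller always keeps the point mass in a state from which it could remain in a single ball forever. Its braking distance $|v|^2/2$ is at most $2$, so it needs time at least $3N/4$. Every controller that makes the ellipsoids invariant one at a time therefore loses a factor of order $\sqrt N$, even here. The algorithm of Theorem~\ref{th:round} loses only a constant factor on this corridor and on every other one with $\chi=8$.

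The second is the family of Theorem~\ref{th:hard} with a speed bound $1\le\bar v\le\sqrt N$ added. In case (a) the fast traversal consists of three segments of length $O(N)$ and now takes time $O(N/\bar v)$. Case (b) is unaffected, so a factor of order $\bar v$ remains NP-hard. These corridors have $L\ge N/49$, so by \eqref{eq:waytime} the law \eqref{eq:law} takes time $O(L)=O(\bar v\,\Topt)$. On this family the waypoint law has the optimal order throughout the range of speed bounds.

\section{Conclusion}

For a point mass in a chain of $N$ ellipsoids of unbounded dimension, the best approximation factor for travel time attainable in polynomial time is $\Theta(\sqrt N)$ unless $\mathrm P=\mathrm{NP}$, and a waypoint feedback law attains it. With a Euclidean acceleration bound and a bounded condition number, a constant factor is attainable. It remains open which power of $\chi$ is optimal, and whether corridors with bounded $\chi$ admit a polynomial-time approximation scheme.

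\section*{APPENDIX}

\emph{Proof of Theorem \ref{th:way}:}
The switching points of a traversal lie in the gates, so its length is at least $L_\star$. Hence $\delta\le L_\star\le\min(\bar a\Topt^2/4,\ \bar v\Topt)$.

From rest at $x_{i-1}$, the solution of \eqref{eq:law} is $p=x_i+(3\varrho^2-2\varrho^3)(x_{i-1}-x_i)$ with $\varrho=\theta/\theta_i$. It stays on a segment in $\setC_i$ and ends at rest at $x_i$. Its acceleration is at most $6\ell_i/\theta_i^2\le\underline a$ and its speed at most $3\ell_i/(2\theta_i)\le\bar v$, so $u\in\mathcal U$. By Cauchy--Schwarz,
\begin{equation}\label{eq:waytime}
 \textstyle\sum_i\theta_i\le\sqrt{6NL/\underline a}+3L/(2\bar v),
\end{equation}
and $L\le\frac43L_\star$ gives the first claim. For the point mass, compute waypoints with $L\le(1+\varepsilon)L_\star$ and cover each edge in minimum time. This takes $\sum_i2\sqrt{\ell_i}\le2\sqrt{NL}\le\sqrt{(1+\varepsilon)N}\,\Topt$.
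\qed

\medskip
\emph{Proof of Lemma \ref{lem:comp}:}

\emph{1) Construction.} Put $z=(\xi,\omega)$ and
\begin{equation*}
 H=Q^{-44},\quad \mu=Q^{-72},\quad \zeta=Q^{-84},\quad \eta=Q^{-91}.
\end{equation*}
Each test receives three consecutive \emph{walls}. The walls of block $j$ have positions $j,\,j+5H,\,j+10H,\dots$, all in $[j,j+15QH]$. Number the positions $s_1<\dots<s_{3J}$, and put $s_0=-\frac12$ and $s_{3J+1}=B+\frac32$. Let $\mu_k=\mu$ for the middle wall of each test and $\mu_k=0$ for the other two. If wall $k$ belongs to $(\varphi,\alpha,\beta)$, define the affine functions
\begin{align*}
 \sigma_k&=s-s_k-\mu_k\varphi(\xi),\\
 y_k&=\lambda^T(\omega-s_k\xi)+\lambda_0(s-s_k).
\end{align*}
With $R=\lambda^T(\omega-s\xi)$ we have the identity
\begin{equation}\label{eq:id}
 y_k=R+\sigma_k\,\varphi(\xi)+\mu_k\,\varphi(\xi)^2 .
\end{equation}
Let $\bar y_k$ and $\rho_k$ be the midpoint and the half-length of $[\mu_k\alpha^2,\mu_k\beta^2]$. Define two slabs, a door and a spacer by
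\begin{align*}
 \setL_k^{\pm}:\ &\Big(\frac{\sigma_k\mp H}{H-\eta}\Big)^2+\frac{|z|^2}{Q^{52}}\le1,\\
 \setD_k:\ &\Big(\frac{\sigma_k}{\zeta}\Big)^2+\Big(\frac{y_k-\bar y_k}{\rho_k+\zeta}\Big)^2+\frac{|z|^2}{Q^{18}}\le1,\\
 \setS_k:\ &\Big(\frac{2s-s_k-s_{k+1}}{s_{k+1}-s_k-2H}\Big)^2+\frac{|z|^2}{Q^{52}}\le1 .
\end{align*}
The corridor is $\setS_0,\setL_1^-,\setD_1,\setL_1^+,\setS_1,\dots,\setL_{3J}^+,\setS_{3J}$. Each left-hand side is a quadratic polynomial in $p$ with positive definite quadratic part and rational coefficients of magnitude $Q^{O(1)}$. Step 3 shows that each takes a value below $1$. The sets are therefore rational ellipsoids, of diameter $Q^{O(1)}$.

\emph{2) Separation.} On every ellipsoid $|z|\le Q^{26}$, so $|\mu_k\varphi(\xi)|\le H/Q$. Hence $s-s_k$ lies in
\begin{align*}
 &[-2H-H/Q,\ H/Q]&&\text{on }\setL_k^-,\\
 &[-2H/Q,\ 2H/Q]&&\text{on }\setD_k,\\
 &[-H/Q,\ 2H+H/Q]&&\text{on }\setL_k^+,
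\end{align*}
and $s\in[s_k+H,s_{k+1}-H]$ on $\setS_k$. Since $s_{k+1}-s_k\ge5H$, any two nonconsecutive ellipsoids are separated by at least $H/2$ in the coordinate $s$, except for $\setL_k^-$ and $\setL_k^+$. On these, $\sigma_k\le-\eta$ and $\sigma_k\ge\eta$, respectively. So the corridor is simple, and nonconsecutive ellipsoids are at distance at least $Q^{-O(1)}$. The points $c_0$ and $c_N$ are at distance at least $\frac12$ from all slabs. Consecutive gates are thus at distance at least $Q^{-O(1)}$.

\emph{3) Lines that pass.} Call a point \emph{deep} in one of the ellipsoids if the left-hand side is at most $1-Q^{-48}$ there. A deep point is the center of a ball of radius $Q^{-O(1)}$ contained in the ellipsoid.

Let $|z|\le Q^2$. If $2\eta\le\pm\sigma_k\le2H-2\eta$, the first term for $\setL_k^\pm$ is at most $1-\eta/H=1-Q^{-47}$ and the second at most $Q^{-48}$, so the point is deep. If $s_k+\frac54H\le s\le s_{k+1}-\frac54H$, the first term for $\setS_k$ is at most $1-H/4$, and again the point is deep.

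Now let $\xi$ pass the test of wall $k$, with $|\xi|\le2Q$, and consider the line on which $\xi$ is fixed and $\omega=s\xi$. For $0\le s\le B+1$ it has $|z|\le Q^2$ and $R=0$. Where $|\sigma_k|\le3\eta$, identity \eqref{eq:id} gives $|y_k-\bar y_k|\le\rho_k+3\eta Q\le\rho_k+\zeta/2$. Since $\rho_k+\zeta\le\mu Q$, the left-hand side for $\setD_k$ is at most
\begin{equation*}
 9Q^{-14}+\big(1-\tfrac12Q^{-13}\big)+Q^{-14}\le1-Q^{-48}.
\end{equation*}
So the line passes through $\setS_{k-1},\setL_k^-,\setD_k,\setL_k^+,\setS_k$ in order. It can switch at its four points with $\sigma_k=-\frac32H,\,-2\eta,\,2\eta,\,\frac32H$, each of which is deep in both adjacent ellipsoids.

Every single test is passed by a rational $\xi$ with $|\xi|\le2Q$: solve $\varphi(\xi)=\alpha$ on a suitable coordinate axis. The four points of its line serve as the path plan at wall $k$. Also $c_0$ and $c_N$ are deep in $\setS_0$ and $\setS_{3J}$. With Step 2, Definition~\ref{def:cor} holds with $\chi\le Q^{O(1)}$.

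\emph{4) Proof of (a).} In the coordinates $(s,\xi,\omega)$, move from rest to rest along the three segments joining
\begin{equation*}
 (0,0,0),\ (0,\xi^\star,0),\ (B{+}1,\xi^\star,(B{+}1)\xi^\star),\ (B{+}1,0,0).
\end{equation*}
By Step 3 this is a traversal. By \eqref{eq:coord} the lengths are at most $B$, $4B$ and $3B$. The duration is at most $2(3+\sqrt3)\sqrt B\le10\sqrt B$.

\emph{5) Proof of (b).} Since the corridor is simple, a motion meets every door, and it meets them for the first time in their order. Let $\tau_j$ be its first time in the first door of block $j$, and let $\tau_{B+1}=T$. Then $|s(\tau_j)-j|\le\zeta$. If $T>B$ there is nothing more to prove, so assume $T\le B$. By \eqref{eq:Q} and \eqref{eq:coord},
\begin{equation}\label{eq:der}
 |s|,|\dot s|\le Q,\quad|\dot\xi_i|\le Q^2,\quad|\ddot s|\le1,\quad|\ddot\xi_i|,|\ddot\omega_i|\le Q .
\end{equation}

Call block $j$ \emph{slow} if $\dot s(\tau_j)\le1$. In that case $s$ gains at most $\frac58$ within time $\frac12$, so $\tau_{j+1}-\tau_j\ge\frac12$. There are thus at most $2T$ slow blocks.

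Suppose block $j$ is not slow, and let $I=[\tau_j,\tau_j+Q^2H]$. This interval lies in $[0,T]$, because the speed at $\tau_j$ exceeds $1$. At its right end $s\ge j+\frac12Q^2H\ge j+50QH$. So all doors of the block are first met during $I$. On $I$ we have $|\xi_i|\le2Q^9$, since $|z(\tau_j)|\le Q^9$. Fix a test of the block. By \eqref{eq:der}, almost everywhere on $I$,
\begin{equation}\label{eq:Rdd}
 |\ddot R|=|\lambda^T(\ddot\omega-\ddot s\xi-2\dot s\dot\xi-s\ddot\xi)|\le3Q^{10}.
\end{equation}

In each of the three doors of the test, $|\sigma_k|\le\zeta$, $|\varphi(\xi)|\le Q^{10}$, and $y_k$ is within $\zeta$ of $[\mu_k\alpha^2,\mu_k\beta^2]$. By \eqref{eq:id},
\begin{equation}\label{eq:door}
 \operatorname{dist}\big(R+\mu_k\varphi(\xi)^2,\ [\mu_k\alpha^2,\mu_k\beta^2]\big)\le2Q^{-74}.
\end{equation}
At the two outer doors this says $|R|\le2Q^{-74}$. The middle door is met between them, and $|I|=Q^{-42}$. Linear interpolation and \eqref{eq:Rdd} give, at the middle door,
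\begin{equation*}
 |R|\le2Q^{-74}+\tfrac38Q^{10}|I|^2\le3Q^{-74}.
\end{equation*}
Dividing \eqref{eq:door} by $\mu$, we find that $\varphi(\xi)^2$ is within $5Q^{-2}$ of $[\alpha^2,\beta^2]$ at that time. In particular $|\varphi(\xi)|\le Q$ there. During $I$ the value $\varphi(\xi)$ changes by at most $Q^3|I|=Q^{-39}$, so its square changes by at most $3Q^{-38}$. Hence $\xi(\tau_j)$ nearly passes the test.
\qed

\medskip
\emph{Proof of Lemma \ref{lem:gap}:}
Let the formula have $d\le3m$ variables. Represent true and false by $1$ and $-1$, and literals by the functions $\pm\xi_i$. A clause with literals $l_1,l_2,l_3$ gives a block of four tests: $(l_i,1,1)$ for $i=1,2,3$, and $(l_1+l_2+l_3+3,\,2,\,6)$. A \emph{round} lists the $m$ blocks once. Apply Lemma~\ref{lem:comp} to $M$ rounds, with
\begin{equation*}
 B=mM,\quad J=4B,\quad X=\lceil\|\mathbf 1\|\rceil,\quad Q=100\,dXB,
\end{equation*}
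where $\mathbf 1=(1,\dots,1)\in\Real^d$. The bounds on $N$, $n$ and $\chi$ follow. A satisfying assignment passes all tests and has norm at most $X$, which proves the first claim.

For the second claim take a motion of duration $T$. Then $T\ge2\sqrt{B+1}$. Let $\tilde\xi_i$ be $\xi_i$ clipped to $[-1,1]$, and let $W$ be the sum over $i$ of the total variation of $\tilde\xi_i$ on $[0,T]$. We bound $W$ from both sides.

Consider a time interval $I$ of length at most $\sqrt B$ that starts at $t_0$. If $\dot\xi_i(t_0)\ge0$, the total decrease of $\tilde\xi_i$ on $I$ is at most $\int_I|\dot\xi_i-\dot\xi_i(t_0)|\,dt$. The total increase exceeds the total decrease by at most $2$. The case $\dot\xi_i(t_0)<0$ is symmetric. So $I$ contributes at most $2d+2\int_I\|\dot\xi-\dot\xi(t_0)\|_1dt$ to $W$. Both norms satisfy $\|x\|_1\le d\|x\|/\|\mathbf 1\|$. Also $\|\ddot\xi\|\le X/B\le2\|\mathbf 1\|/B$. Thus $\|\ddot\xi\|_1\le2d/B$, and the contribution of $I$ is at most $4d$. It follows that
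\begin{equation}\label{eq:Wup}
 W\le4d\big\lceil T/\sqrt B\big\rceil\le24mT/\sqrt B=24T\sqrt B/M .
\end{equation}

Associate with each round the interval from the first to the last of its times $\tau_j$. These intervals are disjoint. At the start of one of them, the signs of $\xi$ define an assignment, with ties broken arbitrarily. It violates at least $\gamma m$ clauses, and all their literals are nonpositive at that time. Suppose that $\xi(\tau_j)$ nearly passes the block of such a clause in this round. Then each literal of the clause is within $0.01$ of $\pm1$ at time $\tau_j$, and by the fourth test one of them is near $1$. Some variable of the clause thus has clipped variation at least $\frac12$ in the round. A variable is counted for at most $\kappa$ clauses per round. By Lemma~\ref{lem:comp}(b),
\begin{equation}\label{eq:Wlow}
 W\ge(\gamma B-2T)/(2\kappa).
\end{equation}
Since $M\le\sqrt B$, inequalities \eqref{eq:Wup} and \eqref{eq:Wlow} give
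$\gamma B\le2T+48\kappa T\sqrt B/M\le50\kappa T\sqrt B/M$, as claimed.
\qed

\medskip
\emph{Proof of Theorem \ref{th:hard}:}
Apply Lemma~\ref{lem:gap} with $M=m\ge2$. Then $N=48m^2+1$ and $n\le6m+1\le\sqrt N$. A satisfiable formula gives $\Topt\le10m\le2\sqrt N$. In the other case of Fact~\ref{fact:pcp}, every motion takes at least $\gamma m^2/(50\kappa)\ge c_1N$, with $c_1=\gamma/(2450\kappa)$. A $\frac{c_1}{3}\sqrt N$-approximation would return a duration below $c_1N$ exactly in the first case.
\qed

\medskip
\emph{Proof of Lemma \ref{lem:cvx}:}
All semi-axes lie in $[1,\chi/2]$, so $4\chi^{-2}I\preceq A_i\preceq I$. If $h_i(P)\ge0$ and $|x|\le h_i(P)/2$, then
\begin{equation*}
 |A_i^{1/2}(P+x-o_i)|\le\sqrt{1-h_i(P)}+h_i(P)/2\le1 .
\end{equation*}
This proves the first claim. The lower bound on $A_i$ shows that $-\psi_k(P)-2\Delta^2/\chi^2$ is a maximum of two convex functions. The rest of $\Phi_k$ is the supremum, over unit vectors $w$, of
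\begin{equation*}
 w^T(P-a)-\Delta\,w^Tb+\tfrac{2}{\chi^2}\Delta^2+\tfrac{\chi^2}{8}|b-\hat b_k|^2 .
\end{equation*}
Each of these functions is convex, because $\Delta$ is affine in $P$ and $2\Delta^2/\chi^2+\chi^2|b|^2/8\ge|\Delta||b|$.
\qed

\medskip
\emph{Proof of Theorem \ref{th:round}:}
Scaling lengths multiplies all durations by a common factor, so assume $\delta=1$ and $D=\chi$. We build a directed graph on $\{0,\dots,N\}$. An edge $(i,j)$ is a rest-to-rest move from $c_i$ to $c_j$ through $\setC_{i+1},\dots,\setC_j$, weighted by its duration. The algorithm returns a shortest path from $0$ to $N$. The graph contains the straight moves $(k-1,k)$, of weight at most $2\sqrt\chi$, and the edges found as follows.

\emph{1) The convex programs.} Let $0<i<j<N$ with $|c_j-c_i|\ge100\chi^3$. Choose a rational unit vector $e$ at angle at most $0.01$ from $c_j-c_i$. Put $s_k=e^Tc_k$ and $\ell=s_j-s_i\ge99\chi^3$. For each $k\in[i,j]$ choose $k'\in[i,j]$ with
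\begin{equation*}
 \sqrt{\chi\ell}\le|s_{k'}-s_k|\le\sqrt{\chi\ell}+\chi .
\end{equation*}
Such an index exists, since $s_i$ or $s_j$ is at least $\ell/2$ from $s_k$ and consecutive values differ by at most $\chi$. Set $\hat b_k=(c_{k'}-c_k)/(s_{k'}-s_k)$. We seek $P_k,a_k,b_k$ for $i\le k\le j$ such that
\begin{equation}\label{eq:prog}
\begin{gathered}
 P_k\in\setG_k,\quad|b_k|\le2,\quad\Phi_k(P_k,a_k,b_k)\le8\chi^3/\ell,\\
 e^T(P_k-P_{k-1})\ge\tfrac12,\quad|b_k-b_{k-1}|\le\chi/\ell,\\
 |a_k-a_{k-1}-(s_k-s_{k-1})b_{k-1}|\le\chi^2/\ell,
\end{gathered}
\end{equation}
with the last two lines imposed for $k>i$. By Lemma~\ref{lem:cvx} the feasible set is convex, and it is bounded.

\emph{2) A feasible point gives an edge of weight $O(\chi^2\sqrt\ell)$.} Put $\sigma_k=e^TP_k$ and $Z_k=a_k+(\sigma_k-s_k)b_k$. Then $|\sigma_k-s_k|\le\chi$ and $\frac12\le\sigma_k-\sigma_{k-1}\le\chi$. We have $|P_k-Z_k|\le\psi_k(P_k)+8\chi^3/\ell$, so Lemma~\ref{lem:cvx} gives $\operatorname{dist}(Z_k,\setG_k)\le8\chi^3/\ell$. By \eqref{eq:prog}, for $b\in\{b_{k-1},b_k\}$,
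\begin{equation*}
 |Z_k-Z_{k-1}-(\sigma_k-\sigma_{k-1})b|\le3\chi^2/\ell .
\end{equation*}

Let $q_0$ be the $C^1$ piecewise cubic with value $Z_k$ and slope $b_k$ at each $\sigma_k$. On $[\sigma_{k-1},\sigma_k]$ it differs from its chord by at most $\chi^2/\ell$, and $|q_0'|=O(1)$, $|q_0''|=O(\chi^2/\ell)$. It is therefore within $\mu=9\chi^3/\ell<1$ of $\setC_k$. Let $q_1$ be the $C^1$ piecewise cubic with value $c_k$ and slope $0$ at each $\sigma_k$. On the same interval $\ball(q_1,1)\subset\setC_k$ and $|q_1'|,|q_1''|=O(\chi)$. By convexity, $q=(1-\mu)q_0+\mu q_1$ lies in $\setC_k$ there. Moreover $|q'|=O(\chi)$ and $|q''|=O(\chi^4/\ell)$.

Move the parameter $\sigma$ from $\sigma_i$ to $\sigma_j$, from rest to rest, with $\ddot\sigma=\alpha$ and then $\ddot\sigma=-\alpha$. Since $\sigma_j-\sigma_i\le2\ell$, we have $\dot\sigma^2\le2\alpha\ell$, and the acceleration of $q(\sigma)$ is $O(\alpha\chi^4)$. Taking $\alpha$ to be a small constant times $\chi^{-4}$ gives an admissible move of duration $O(\chi^2\sqrt\ell)$. Joining its ends to $c_i$ in $\setC_{i+1}$ and to $c_j$ in $\setC_j$ adds at most $4\sqrt\chi$.

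\emph{3) Comparison with an optimal traversal.} Let $p$ be optimal, with switching times $t_k$ and $y_k=p(t_k)$. Fix $i<N$, let $V=|\dot p(t_i)|$, and let $j$ be the largest index with $t_j-t_i\le V/10$. Then $j<N$, because $\Topt-t_i$ is positive and at least $V$. Put $\tau=t_{j+1}-t_i>V/10$. We claim that the graph has a path from $i$ to $j+1$ of weight $O(\chi^2\tau)$. Applying the claim repeatedly, starting from $i=0$, proves the theorem.

Consecutive gates are at distance at least $1$, so
\begin{equation}\label{eq:count}
 1\le j+1-i\le V\tau+\tau^2/2\le11\tau^2 .
\end{equation}
On $[t_i,t_j]$ the velocity stays in $\ball(\dot p(t_i),V/10)$. The length of this piece is thus at most $\frac{11}{9}|y_j-y_i|$.

If $|c_j-c_i|<100\chi^3$, it follows that $j+1-i=O(\chi^3)$. Taking the geometric mean with \eqref{eq:count} gives $j+1-i=O(\chi^{3/2}\tau)$. The straight moves then have total weight $O(\chi^2\tau)$.

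Otherwise $j>i$, so $V>0$ and $i>0$, and Step 1 considers the pair $(i,j)$. The vectors $y_j-y_i$ and $c_j-c_i$ differ by at most $2\chi\le|c_j-c_i|/50$. Since $|y_j-y_i|\le0.11V^2$, we get $\ell\le V^2/8$. On $[t_i,t_j]$ the angle between $\dot p$ and $e$ is at most $2\arcsin(0.1)+\arcsin(0.02)+0.01<\frac14$. Hence $e^T\dot p\ge0.86V$, and we may parametrize the piece as $\Gamma(s)$, with $s=e^Tp$. Then $|\Gamma'|\le1.1$ and
\begin{equation*}
 |\Gamma''|=\frac{|\ddot p-(e^T\ddot p)\Gamma'|}{(e^T\dot p)^2}\le\frac{3}{V^2}\le\frac1{2\ell}.
\end{equation*}
Extend $\Gamma$ to $\Real$ along its end tangents. Take $P_k=y_k$, $a_k=\Gamma(s_k)$ and $b_k=\Gamma'(s_k)$. Since $|y_k-c_k|\le\chi$, we have $|a_k-c_k|\le3\chi$, and therefore
\begin{equation*}
 |b_k-\hat b_k|\le\frac{6\chi}{\sqrt{\chi\ell}}+\frac{\sqrt{\chi\ell}+\chi}{4\ell}\le7\sqrt{\chi/\ell}.
\end{equation*}
Taylor's formula gives $\Phi_k\le\chi^2/(4\ell)+49\chi^3/(8\ell)\le7\chi^3/\ell$. Also $e^T(P_k-P_{k-1})\ge1/1.1$, and the last two inequalities of \eqref{eq:prog} hold with their right-hand sides halved.

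Thus \eqref{eq:prog} is feasible, with slack in all constraints other than $P_k\in\setG_k$. Moving each $P_k$ slightly toward $c_k$ shows that the feasible set contains a ball of radius $(\chi\ell)^{-O(1)}$. So the ellipsoid method finds a feasible point, and the edge $(i,j)$ has weight $O(\chi^2V)=O(\chi^2\tau)$. By \eqref{eq:count}, the edge $(j,j+1)$ also has weight $O(\chi^2\tau)$.
\qed

\medskip
\emph{Proof of Theorem \ref{th:trade}:}

\emph{Discretization.} Let $0<\varepsilon\le1$ and $K=\lceil32N^4\chi^3/\varepsilon\rceil$. A \emph{schedule} is a nondecreasing surjection $\iota:\{0,\dots,K\}\to\{1,\dots,N\}$. A \emph{polygon} for $\iota$ is a sequence $q_{-1},\dots,q_{K+1}$ with $q_{-1}=q_0=c_0$, $q_K=q_{K+1}=c_N$, and $q_{j-1},q_j,q_{j+1}\in\setC_{\iota(j)}$ for $0\le j\le K$. Its cost is $E=\max_j\|q_{j+1}-2q_j+q_{j-1}\|$. Run the parabolic arcs with B\'ezier points $\frac12(q_{j-1}+q_j),\,q_j,\,\frac12(q_j+q_{j+1})$ for time $\sqrt E$ each. This is a traversal of duration $(K+1)\sqrt E$.

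Conversely, note that $4\delta\le\Topt^2\le4N^2D$. Rescale an optimal traversal to the time interval $[0,1]$. Its acceleration is at most $\Topt^2$, and its switching times are at least $2\delta/\Topt^2>2/K$ apart. Consider also the curve that follows the path plan and stops at each $c_i$ at these same times. It needs acceleration at most $D\Topt^4/\delta^2\le4N^2\chi^2\Topt^2$.

Let $q$ be the convex combination of the two curves that gives weight $\mu=\varepsilon/(4N^2\chi^2)$ to the second, extended by constants outside $[0,1]$. Its acceleration is at most $(1+\varepsilon)\Topt^2$, its speed is at most $4N^2D$, and $\ball(q(t),\mu\delta)\subset\setC_i$ on the $i$-th interval. Consecutive samples $q_j=q(j/K)$ are at most $\mu\delta/2$ apart. They therefore form a polygon for some schedule, with $E\le(1+\varepsilon)\Topt^2/K^2$. They still form a polygon if each of $q_1,\dots,q_{K-1}$ is moved by at most $\mu\delta/2$. Any polygon whose cost exceeds theirs by at most $\varepsilon\delta/K^2$ gives a duration of at most
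\begin{equation*}
 (1+1/K)\sqrt{1+5\varepsilon/4}\;\Topt\le(1+\varepsilon)\Topt .
\end{equation*}
There are at most $K^N$ schedules, and minimizing $E$ for each is a convex program. This gives a $(1+\varepsilon)$-approximation in time
\begin{equation}\label{eq:enum}
 (N\chi/\varepsilon)^{O(N)} .
\end{equation}

\emph{(i)} For $r<14$ use \eqref{eq:enum} with $\varepsilon=1$. Otherwise, cut the corridor into $\lfloor r/14\rfloor$ pieces of $O(N/r)$ ellipsoids each. Take waypoints $x_i\in\setG_i$ with $L\le\frac43L_\star\le\Topt^2/3$, and let $x_i'=x_i+(c_i-x_i)/\chi$. Then $\|x_i'-x_i\|\le\delta$, and the ellipsoids adjacent to $\setG_i$ contain $\ball(x_i',\delta/\chi)$. Each piece, with endpoints $x_i'$ and $x_j'$, is thus a corridor with condition number $\chi^2$.

Its minimum time is at most $7\Topt$. To see this, let $p$ be an optimal traversal of the whole corridor. Measuring through $c_0$ gives $\|x_i'-p(t_i)\|\le\delta+L+\Topt^2/4\le\Topt^2$. The straight moves from $x_i'$ to $p(t_i)$ and from $p(t_j)$ to $x_j'$ stay in the gates and take at most $2\Topt$ each. Between them follow
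\begin{equation*}
 t\mapsto p\big(t_i+(t_j-t_i)\phi(t/(3\Topt))\big),\qquad0\le t\le3\Topt,
\end{equation*}
where $\phi$ goes from $0$ to $1$ in unit time, from rest to rest, with $0\le\phi'\le2$ and $|\phi''|\le4$. Its acceleration is at most $\frac49+\frac29<1$.

Solve each piece by \eqref{eq:enum} with $\varepsilon=1$ and concatenate. The total duration is at most $14\lfloor r/14\rfloor\Topt\le r\Topt$.

\emph{(ii)} Round $q_1,\dots,q_{K-1}$ to the cubic lattice with spacing $\varepsilon\delta/(4nK^2)$. Each point moves by at most $\varepsilon\delta/(4K^2)\le\mu\delta/2$, and the cost rises by at most $\varepsilon\delta/K^2$. There are $(nN\chi/\varepsilon)^{O(n)}$ lattice points within distance $ND$ of $c_0$. Dynamic programming over the states $(j,\iota(j),q_{j-1},q_j)$ finds a lattice polygon of least cost.

\emph{(iii)} The ratio of the two bounds in Lemma~\ref{lem:gap} is $\gamma_0M$, with $\gamma_0=\gamma/(500\kappa)$. Let $c_2=\gamma_0/8$. For large $m$, let $M$ be the least positive integer with $\gamma_0M>r(48mM+1)$. Then $2\le M\le m$. With $N=48mM+1$, minimality and monotonicity give $r(N)\ge\gamma_0(M-1)$, so $N/r(N)=O(m)$. An $r(N)$-approximation distinguishes the two cases of Fact~\ref{fact:pcp}. With $C_1=C_0$, the stated running time would be $2^{O(m/\log^{C_0}m)}$, contradicting ETH.

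\emph{(iv)} Let $n=2d+1$ with $d\ge3$. Take a 3-SAT formula with $\nu$ variables, where $\nu$ is large in terms of $d$ and $\varepsilon$. Split the variables into $d$ groups of at most $\lceil\nu/d\rceil$, and let $q=2^{\lceil\nu/d\rceil}$. An integer $\xi_i\in[0,q-1]$ encodes an assignment to group $i$. Form one block from the following tests:
\begin{itemize}
\item $(2\xi_i-q+1,\ 0,\ q-1)$ for each $i$;
\item $(2\xi_i-2k-1,\ 1,\ 2q)$ for each $i$ and $0\le k\le q-2$;
\item $\big((\xi_i-k_1)+q(\xi_j-k_2)+q^2(\xi_l-k_3),\ 1,\ q^3\big)$ for each $i<j<l$ and each triple of values $(k_1,k_2,k_3)$ of these groups that falsifies a clause.
\end{itemize}
There are at most $q^4$ tests. Apply Lemma~\ref{lem:comp} to $B=q^{\lceil4/\varepsilon\rceil}$ copies of the block, with $X=dq$ and $Q=Bq^4\le N^2$.

A satisfying assignment passes all tests, so then $\Topt\le10\sqrt B$. Conversely, a vector that nearly passes all tests is within $1/Q$, in each coordinate, of an integer vector in $[0,q-1]^d$. Rounding changes each function of the third kind by at most $3q^2/Q<\frac12$. None of them then vanishes, so the integer vector satisfies the formula. For an unsatisfiable formula, Lemma~\ref{lem:comp}(b) therefore gives $T\ge B/2$ for every motion.

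The ratio $\sqrt B/20$ exceeds $N^{1/2-\varepsilon}$ for large $\nu$, because $N\le13B^{1+\varepsilon}$. Also $N\le q^{8/\varepsilon}$ and $n\le3d$, so $N^{c_3\varepsilon n}\le2^{24c_3(\nu+d)}$. The construction and the polynomial factor in the running time cost $2^{O(\nu/(\varepsilon d))}$. For $c_3$ small and $d$ large, the algorithm would decide 3-SAT faster than ETH allows.
\qed

\end{document}
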